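# Near-convex rates for SGD with a general learning-rate on tame non-convex and non-smooth losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp rates for stochastic gradient descent (SGD) under general learning-rate schedules usually rest on convexity. We show that the same exponents, up to an arbitrarily small loss, hold for locally Lipschitz tame losses. This class contains all real-analytic functions and all locally Lipschitz semialgebraic ones. We assume unbiased Clarke subgradients and noise with moments of all orders. For any schedule with steps at most a small $\eta$, with high probability the loss never rises by more than $\eta^{1-\delta}$ over polynomially many steps in a compact set. With steps $t^{-1/2}$, almost every bounded run approaches a critical value at rate $t^{-1/2+\delta}$. For linear decay to zero on a coercive loss with no spurious critical points and growth order $m$, stochastically bounded iterates end with excess loss $O_{\mathbb P}(n^{-m/(3m-2)+\delta})$. Here $\delta>0$ is arbitrary, and one-dimensional convex examples show that the exponents cannot be improved. The constants depend on the loss and are not explicit.

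## 1 Introduction

For a strongly convex loss, the effect of a learning-rate schedule is well understood. Anonymous [2025] bounds the error of SGD under a general schedule by two terms. One decays with the sum of the steps, and the other is governed by the size of the recent steps. For linear decay to zero (`Linear-D2Z`), this gives a mean squared error of order $n^{-1/2}$. That paper closes by asking how such schedules behave on non-convex and non-smooth landscapes, where they are mostly used.

The convex theory has a special tool. The function $V(\theta)=|\theta-\theta^\star|^2$ has a bounded Hessian, and its derivative along a subgradient dominates the excess loss. Without convexity, the usual substitute is the loss itself, combined with a Łojasiewicz inequality. This gives worse exponents at degenerate minima, and it fails for non-smooth losses, which have no descent lemma.

We show that tame geometry supplies local replacements for $V$ at every scale, with uniform constants. These are enough to recover the convex exponents.

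### 1.1 SGD preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial F$. We study
$$\theta_t=\theta_{t-1}-\eta_t(g_t+\zeta_t),\qquad g_t\in\partial F(\theta_{t-1}),\qquad \mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0. \tag{1.1}$$
The steps $\eta_t\ge0$ are deterministic and may depend on the horizon $n$. The variables $\theta_t$, $\zeta_t$ and $g_{t+1}$ are $\mathcal F_t$-measurable. The noise may be degenerate, may depend on the past, or may vanish. A point $\theta$ is *critical* if $0\in\partial F(\theta)$, and $F(\theta)$ is then a *critical value*.

### 1.2 Main contributions

All results assume that $F$ is tame and that the noise has moments of all orders (Assumptions 2.1 and 2.2). The number $\delta>0$ is arbitrary.

(1) We prove a descent theorem for general schedules that needs no assumption on the critical points of $F$.

**Theorem 1.1** (Theorem 2.1, informal). *Let all steps be at most a small $\eta$, and let the horizon be polynomial in $1/\eta$. With high probability, the following hold until the iterates leave a given compact set. The loss never rises by more than $\eta^{1-\delta}$. For each $c\ge\eta^{1-\delta}$, the steps taken while the loss is at least $c$ away from every critical value sum to $O(1/c)$.*

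(2) We determine the worst-case exponent of `Linear-D2Z` at minima that may be non-convex, non-smooth and degenerate.

**Theorem 1.2** (Theorem 2.3, informal). *Let $F$ be coercive, with no critical value other than $\min F$, and let its sublevel set at excess loss $c$ have diameter $O(c^{1/m})$, where $1\le m\le\infty$. If $\eta_t=\eta(1-t/n)$ and the iterates are bounded in probability, then*
$$F(\theta_n)-\min F=O_{\mathbb P}\big(n^{-m/(3m-2)+\delta}\big).$$

For $m=2$, this is the exponent that Anonymous [2025] obtains under strong convexity. For $m>2$, tuning the peak step improves the exponent to $m/(2m-2)$. Proposition 3.1 gives matching lower bounds for these schedules.

(3) We give a rate for the stochastic subgradient method whose exponent is the same for all tame losses.

**Theorem 1.3** (Theorem 2.4, informal). *If $\eta_t\asymp t^{-1/2}$, then on almost every bounded run there is a critical value $v$ with $|F(\theta_t)-v|=O(t^{-1/2+\delta})$.*

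### 1.3 Related works

For convex losses, linear decay attains the optimal last-iterate rate $n^{-1/2}$ [Defazio et al., 2023]. Under growth of order $m$, the convex minimax exponent is $m/(2m-2)$ [Ramdas and Singh, 2013]. Zhang et al. [2026] study constant-step scaling limits at flat minima.

For smooth losses with $|\nabla F|\gtrsim(F-v)^\vartheta$, the best rate for plain SGD known to us is $n^{-1/(4\vartheta-1)}$ [Fontaine et al., 2021, Fatkhullin et al., 2022, Weissmann et al., 2025]. Those results do not need tameness. For tame losses and every $\vartheta\in(1/2,1)$, we improve the rate to $n^{-1/(2\vartheta)+\delta}$ at strict local minima. At compact sets of minima, our rate $n^{-1/2+\delta}$ is better whenever $\vartheta>3/4$.

For non-smooth tame losses, Davis et al. [2020] prove that bounded runs converge in value to a critical value, without a rate. Bianchi et al. [2022] and Josz and Lai [2024] give qualitative results for constant steps.

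The closest works in method are Lai and Song [2025] and Chzhen and Schechtman [2026], on the deterministic subgradient method. The first bounds the diameter of the sequence of iterates. The second gives stationarity rates whose exponents depend on a stratification. The use of Lipschitz-regular stratifications in this subject, and the selection of a stratum through nested neighbourhoods, are due to them. Our new ingredients are test functions whose gradients are tangent to all strata at once (Lemma B.3), and an induction on scales (Section A.1).

### 1.4 Notations

We write $S_{s,t}=\sum_{k=s+1}^t\eta_k$, and call a sum of steps a *mass*. The Euclidean norm is $|\cdot|$, and $\operatorname{Lip}$ denotes a Lipschitz constant. We set $\operatorname{dist}(z,\emptyset)=\infty$ and $\operatorname{diam}\emptyset=0$. Expressions in $m$ are read as limits when $m=\infty$. The constant $C$ may change from line to line.

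## 2 Non-asymptotic convergence of SGD on tame losses with general step-sizes

### 2.1 Technical assumptions

**Assumption 2.1** (Tameness). *$F$ is locally Lipschitz, and its restrictions to closed balls are definable in a fixed polynomially bounded o-minimal structure on the real field.*

The reader may read "definable" as "globally subanalytic" [van den Dries and Miller, 1996]. The assumption covers all finite compositions of real-analytic maps and locally Lipschitz semialgebraic maps. One example is the empirical risk of a ReLU network under squared or cross-entropy loss. A tame $F$ has finitely many critical values on each compact set [Bolte et al., 2007].

**Assumption 2.2** (Noise). *For every compact $K$ and every $p\ge2$, there is $M_{p,K}<\infty$ such that $\mathbb E[|\zeta_t|^p\mid\mathcal F_{t-1}]\le M_{p,K}$ on $\{\theta_{t-1}\in K\}$, for all $t$.*

The last assumption is used only for convergence to a specified minimum.

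**Assumption 2.3** (Basin). *There are a compact definable set $K$, a number $\Delta>0$ and $m\in[1,\infty]$ such that, with $v=\min_KF$:*

- *every critical point in $K$ has value $v$;*
- *$F\ge v+2\Delta$ on the boundary of $K$, while $\theta_0\in K$ and $F(\theta_0)\le v+\Delta$;*
- *$\operatorname{diam}\{x\in K:F(x)\le v+c\}\le Cc^{1/m}$ for all $c>0$.*

The last condition always holds with $m=\infty$. Every strict local minimum of a tame function has such a basin with $m<\infty$. If $F$ is smooth with Łojasiewicz exponent $\vartheta$ there, one may take $m=1/(1-\vartheta)$.

### 2.2 A general descent theorem

Fix a compact definable set $K$ and a finite non-empty set $\mathcal C$ containing all critical values of $F$ on $K$. Put
$$\tau=\inf\{t:\theta_t\notin K\},\qquad D(c)=\max_{v\in\mathcal C}\operatorname{diam}\{x\in K:|F(x)-v|\le c\}.$$

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\delta\in(0,1)$ and $A\ge1$. There are $C,\bar\eta>0$, depending only on $F,K,\mathcal C,\delta,A$ and the moment bounds, with the following property. If $\eta\le\bar\eta$, $n\le\eta^{-A}$ and $\eta_1,\dots,\eta_n\in[0,\eta]$, then with probability at least $1-\eta^A$,*
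$$F(\theta_t)\le F(\theta_s)+\eta^{1-\delta}\qquad\text{for all }s\le t\le n\wedge\tau, \tag{2.1}$$
*and, for all $c\ge\eta^{1-\delta}$,*
$$\sum_{t=1}^{n\wedge\tau}\eta_t\,\mathbf 1\{c\le\operatorname{dist}(F(\theta_{t-1}),\mathcal C)\le2c\}\le C\,\frac{(c+D(9c))^2}{c}. \tag{2.2}$$

Theorem 2.1 is proved in Section A.1.

*Remark 2.1* (Effect of noise). For smooth $F$, the descent lemma allows the loss to rise by order $\sum_t\eta_t^2$, which grows with the horizon. By (2.1), the rise is at most nearly that of a single step on $F(x)=|x|$.

*Remark 2.2* (Comparison with convexity). The right side of (2.2) has the form (distance)$^2$/(excess loss), as in the convex theory. Since $D\le\operatorname{diam}K$, summing over dyadic $c$ gives the bound $O(1/c)$ of Theorem 1.1.

Inside a basin we obtain a two-term bound of the kind proved by Anonymous [2025].

**Corollary 2.2.** *Suppose Assumptions 2.1–2.3 hold, and let the schedule be as in Theorem 2.1, with $\eta$ sufficiently small. With probability at least $1-\eta^A$, the run stays in $K$ and*
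$$F(\theta_n)-v\le C\eta^{1-\delta}+\begin{cases}C\,S_{0,n}^{-m/(m-2)},&m>2,\\ C\exp(-S_{0,n}/C),&m\le2.\end{cases}$$

### 2.3 Linear decaying step-sizes

Consider $\eta_t=\eta^\star_n(1-t/n)$ with peak $\eta_n^\star\asymp n^{-\alpha}$. We require $0\le\alpha<1$, and also $\alpha\le m/(2m-2)$ if $m>2$. Define
$$\beta=\frac{(1+\alpha)m}{3m-2}.$$

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\beta'<\beta$.*

*(a) Let $\alpha>0$, and suppose Assumption 2.3 holds. For every $A$ and all large $n$, we have $F(\theta_n)-v\le n^{-\beta'}$ with probability at least $1-n^{-A}$.*

*(b) Let $\alpha=0$. Suppose that $F$ is coercive, that its only critical value is $v=\min F$, and that $\operatorname{diam}\{F\le v+c\}=O(c^{1/m})$ as $c\to0$. If the iterates are bounded in probability uniformly in $t\le n$ and $n$, then $F(\theta_n)-v=O_{\mathbb P}(n^{-\beta'})$.*

*Remark 2.3.* The boundedness in (b) holds for a fixed $\theta_0$ and a small enough peak if, for some $\mu>0$,
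$$\langle g_t,\theta_{t-1}\rangle\ge\mu|\theta_{t-1}|^2-C,\qquad \mathbb E[|g_t+\zeta_t|^2\mid\mathcal F_{t-1}]\le C(1+|\theta_{t-1}|^2).$$
Indeed, these give $\mathbb E|\theta_t|^2\le(1-\mu\eta_t)\mathbb E|\theta_{t-1}|^2+C\eta_t$.

*Remark 2.4.* A fixed peak gives the exponent $1$ at sharp minima, $1/2$ under quadratic growth, and at least $1/3$ in general. The peak $n^{-1/2}$ gives $\beta\ge1/2$ in every basin, with no knowledge of $m$. For $m>2$, the choice $\alpha=m/(2m-2)$ gives $\beta=m/(2m-2)$, the convex minimax exponent.

### 2.4 Almost sure convergence for decaying and cyclically modulated step-sizes

The next result needs no basin. It covers $\eta_t=t^{-\alpha}$, and also its product with any non-zero, non-negative periodic sequence.

**Theorem 2.4.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\alpha\in(0,1)$, and assume $\eta_t=O(t^{-\alpha})$ and $\liminf_t t^{\alpha-1}S_{t,2t}>0$. Almost surely on $\{\sup_t|\theta_t|<\infty\}$, there is a critical value $v$ such that, for every $\delta>0$,*
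$$|F(\theta_t)-v|=O\big(t^{-\min(\alpha,1-\alpha)+\delta}\big).$$

## 3 Examples and sharpness

Take $F(x,y)=(y-x^2)^2+x^6$. Its only critical point is the origin, where $m=6$ and $\vartheta=5/6$. On the curve $y=3x^2/2$ we have $\langle(x,y),\nabla F\rangle=-x^4/2+6x^6$, which is negative for small $x\ne0$. Thus the squared distance is not a Lyapunov function on any neighbourhood of the minimum. The Łojasiewicz analysis gives $n^{-3/7}$, whereas Theorem 2.3(a) gives $n^{-3/5+\delta}$. The theorem gives the same rate for the non-smooth loss $|y-x^2|+x^6$.

The exponents of Theorem 2.3 are already attained by convex losses.

**Proposition 3.1.** *Let $d=1$, let $F(x)=|x|^m$ near its minimizer $0$ with $1\le m<\infty$, and let the $\zeta_t$ be standard normal and independent of the past. Under the conditions of either part of Theorem 2.3, there is $c>0$ with $\mathbb P(F(\theta_n)\ge cn^{-\beta})\ge1/2$ for all large $n$.*

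The exponent in Theorem 2.4 is also the best that holds for all tame losses. Let $\eta_t\asymp t^{-\alpha}$. For $F(x)=|x|$ with Gaussian noise, the loss is at least of order $t^{-\alpha}$ infinitely often. For $F(x)=|x|^m$ with $m>2$, no noise and small $\theta_0\ne0$, it is of order $t^{-(1-\alpha)m/(m-2)}$, and $m$ may be arbitrarily large.

## 4 Conclusion

For the schedules studied here, the exponents at which SGD reduces the loss require tameness but not convexity or smoothness. The results have three limitations. They lose an arbitrarily small power. Their constants come from a stratification and may be very large in high dimension. They concern loss values only, so they do not show that the iterates converge or that saddle points are avoided. We do not know whether the factor $\eta^{-\delta}$ in (2.1) can be replaced by a power of $\log(1/\eta)$ for bounded noise.

## A Postponed Proofs

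Section A.1 uses the notation and lemmas of Appendix B, which can be read first.

### A.1 Proof of Theorem 2.1

We work on the event of Lemma B.5. The set $\mathcal P$ in that lemma consists of the pairs $(\lambda,\rho)$ that can occur in Steps 1 and 3. This set is deterministic and has $O(\log^2(1/\eta))$ elements. The rest of the proof is pathwise. Unless stated otherwise, all times are at most $n$ and less than $\tau$.

**Step 1: every ascent contains a much steeper one.** Call a time interval $[s,t]$ an *$(a,r)$-ascent* if $F(\theta_t)-F(\theta_s)\ge a$ and $\operatorname{diam}\{\theta_s,\dots,\theta_t\}\le r$.

*Claim.* For each integer $M\ge1$ there is $C_M$ with the following property. If $a,r\le1$ are powers of two and $a\ge C_M\nu$, then every $(a,r)$-ascent contains an $(ha,h^Mr)$-ascent for some power of two $h\in[1/C_M,1/2]$.

Put $\lambda=r/a$. Since $a\le Gr$, we have $1/G\le\lambda\le1/\nu$. Call $\lambda F(\theta_k)$ the *height* at time $k$. During the ascent it rises by at least $r$. One step changes it by at most $\lambda\nu\le r/C_M$.

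A *crossing* of an interval $I$ of heights is a time interval on which the height stays in $I$, starts within $\lambda\nu$ of the bottom, and ends within $\lambda\nu$ of the top. Suppose $|I|>2\lambda\nu$. A path that goes from height at most $\min I+\lambda\nu$ to height at least $\max I-\lambda\nu$ contains a crossing of $I$. To see this, take its first arrival above the second threshold and its last earlier visit below the first. In particular, a crossing contains crossings of all subintervals longer than $2\lambda\nu$. For disjoint subintervals listed upwards, these can be taken in time order.

Choose powers of two $\rho_0>\rho_1>\dots>\rho_{d+2}$ with $\rho_0\le1/(6J+6)$, and set $h_j=\kappa'\rho_j/2$. Each $\rho_{j+1}$ is chosen small enough in terms of $\rho_j$ and $M$. Finally, $C_M$ is chosen large enough in terms of $h_{d+2}$.

Apply (B.3) to the ball of radius $10r$ around the first lifted iterate of the ascent. Among the first $r$ units of height, it gives an interval of length $r/(2J+2)$ whose interior contains no height of a flat point of that ball. Let $I_*$ be its middle third.

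Say that a crossing within the ascent has *type $j$* if its interval lies in $I_*$ and has length $h_jr$, and all its lifted iterates are at distance at least $2\rho_jr$ from $X_\lambda^{j-1}$. Type $0$ occurs. Type $d+2$ does not, because $X^{d+1}_\lambda=X_\lambda$. Fix a crossing of the largest type $j$ that occurs. Let $[\ell_-,\ell_-+h_jr]$ be its interval and $t$ its final time. Set
$$\rho=\rho_jr,\qquad\varepsilon=3\rho_{j+1}r,\qquad\chi=\rho_{j+1}^{1/2}r .$$

Inside this crossing, take successive crossings of the $J+1$ intervals of length $h_{j+1}r$ that start at $\ell_-+3i\chi$, for $0\le i\le J$. These intervals lie in the lowest quarter of $[\ell_-,\ell_-+h_jr]$. None of these crossings has type $j+1$. Hence each has a lifted iterate within $\varepsilon$ of a net point of $X^j_\lambda$. These net points are not flat, and their distance from $X_\lambda^{j-1}$ is at least $\rho$.

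By the pigeonhole principle, two of them lie in the same piece of the stratum. Call them $z_0=(x_0,\ell_0,y_0)$ and $z_1=(x_1,\ell_1,y_1)$, approached at times $s<s'$. Then
$$|y_0|,|y_1|\le\varepsilon,\qquad\chi\le\ell_1-\ell_0\le3(J+1)\chi .$$

Write $P_{z_0}\mathbf e=(w,b,b')$. Since $b=|P_{z_0}\mathbf e|^2$, we have $|w|^2\le b-b^2\le1-b$. On $[s,t]$, the height stays within $h_jr+\varepsilon\le\kappa'\rho$ of $\ell_0$. Lemma B.5(b) therefore gives
$$\langle w,\theta_k-x_0\rangle+\frac q\rho|\theta_k-x_0|^2\le C\varepsilon,\qquad s\le k\le t. \tag{A.1}$$
As $|\theta_{s'}-x_1|\le\varepsilon$ and $|\theta_{s'}-x_0|\le\rho$, this also holds with $x_1$ in place of $\theta_k$, for a larger $C$.

On the other hand, $\mathbf e-P_{z_0}\mathbf e$ is a normal vector of length at most one. By (B.2),
$$(1-b)(\ell_1-\ell_0)-\langle w,x_1-x_0\rangle-2\varepsilon\le\frac q\rho\Big(|x_1-x_0|^2+(\ell_1-\ell_0)^2+4\varepsilon^2\Big).$$
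Adding the two inequalities cancels the terms in $x_1-x_0$. Dividing by $\ell_1-\ell_0$, we find
$$|w|^2\le1-b\le C\Big(\frac\varepsilon\chi+\frac\chi\rho\Big)\le C\,\frac{\rho_{j+1}^{1/2}}{\rho_j}.$$
Substituting this into (A.1) yields, for $s\le k\le t$,
$$|\theta_k-x_0|\le\rho|w|+\sqrt{C\rho\varepsilon}\le C\rho_{j+1}^{1/4}r .$$
The height rises by at least $h_jr/2$ on $[s,t]$. The Claim follows with $h=h_j/2$, once $2C\rho_{j+1}^{1/4}\le h^M$.

**Step 2: proof of (2.1).** Suppose the loss rises by more than $\eta^{1-\delta/2}$. Then there is an $(a_0,1)$-ascent, where $a_0\asymp\eta^{1-\delta/2}$ is a power of two. Fix $M>4/\delta$, and apply the Claim until it no longer applies. We obtain an $(a,r)$-ascent with $\nu\le a<C_M\nu$ and $r=(a/a_0)^M$. Hence
$$\eta\le\nu\le a\le Gr\le C\eta^{M\delta/4},$$
which is false for small $\eta$. Thus
$$F(\theta_t)\le F(\theta_s)+\eta^{1-\delta/2},\qquad s\le t. \tag{A.2}$$
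The step at time $\tau$ changes $F$ by at most $\nu$, so (2.1) follows.

**Step 3: levels near $v\in\mathcal C$.** For small $c>0$, put
$$K_c=\{x\in K:|F(x)-v|\le3c\},\qquad R=c+\operatorname{diam}K_c\le1,\qquad\lambda=R/c .$$
We may assume that $K_c$ is non-empty. The loss value $v+\mu c$ has height $\lambda v+\mu R$. Let $B_c$ be the set of $\mu\in[-2,2]$ for which $X_\lambda$ has a flat point at that height within distance $R$ of the lift of $K_c$. All such points lie in one ball of radius $10R$. By (B.3), $B_c$ has measure at most $1/2$.

The family $(B_c)$ is definable. For small $c$, the set $B_c$ is therefore a union of a fixed number of intervals and points whose endpoints converge as $c\to0$. So there are $\mu_+\in(1,2)$, $\mu_-\in(-2,-1)$ and $\iota>0$ such that the intervals $[\mu_\pm-\iota,\mu_\pm+\iota]$ lie in $[-2,2]\setminus B_c$ for all small $c$.

Set $\rho'_0=\iota/4$, $\rho'_{j+1}=\kappa'\rho'_j/5$ and $\rho_*=\rho'_{d+2}$. We claim that, for small $c\ge\nu/\rho_*$,
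$$|F(\theta_k)-v-\mu_\pm c|\le\rho_*c\ \text{ for all }k\in[s,t]\quad\Longrightarrow\quad S_{s,t}\le CR^2/c. \tag{A.3}$$
Let $j\le d+1$ be the largest index with $\operatorname{dist}(\hat\theta_s,X_\lambda^{j-1})\ge2\rho_j'R$. Some net point $z_0\in X^j_\lambda$ then lies within $\varepsilon=3\rho'_{j+1}R$ of $\hat\theta_s$. It is not flat, by the choice of $\mu_\pm$. Its distance from $X^{j-1}_\lambda$ is at least $\rho=\rho_j'R$. On $[s,t]$, the height stays within $\varepsilon+2\rho_*R\le\kappa'\rho$ of the height of $z_0$. Lemma B.5(b) gives $S_{s,t}\le C\lambda\rho$, which proves (A.3).

We use (A.3) on the grid $c_i=(1+\rho_*/4)^{-i}$. The windows with centres $v+\mu_\pm c_i$ and half-widths $\rho_*c_i/2$ cover a punctured neighbourhood of $v$. For small $c\ge\eta^{1-\delta}$, the shell $\{c\le|F-v|\le2c\}$ is covered by boundedly many windows, all with $c/3\le c_i\le3c$.

Between the first and last visits to such a window, (A.2) keeps the loss within $\eta^{1-\delta/2}\le\rho_*c_i/2$ of it. So (A.3) applies between those visits. The one further step, taken from the last visit, is at most $\eta\le c$. This proves (2.2) for all $c\ge\eta^{1-\delta}$ below a constant $\bar c$.

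**Step 4: the remaining levels.** By compactness, $\operatorname{dist}(0,\partial F)\ge m_0>0$ at all points of $K$ where $\operatorname{dist}(F,\mathcal C)\ge\bar c/2$. Let $c'=\frac12\min(\bar c/2,m_0^2)$. For small $\eta$,
$$\operatorname{dist}(F(\theta_s),\mathcal C)\ge\bar c\ \text{ and }\ S_{s,t}\in[1,2]\quad\Longrightarrow\quad F(\theta_t)\le F(\theta_s)-c'.$$
Otherwise, take counterexamples with $\eta\to0$. By Lemma B.5(a), their interpolations converge along a subsequence to a solution of $\dot x\in-\partial F(x)$ in $K$ [Benaïm et al., 2005]. For tame $F$, every such solution satisfies $\frac d{dt}F(x)=-|\dot x|^2$ almost everywhere [Davis et al., 2020]. Its loss therefore falls by at least $2c'$, a contradiction.

Together with (A.2), this shows that any window of width $c'/2$ among these levels carries mass at most $2$. Boundedly many windows cover these levels. This proves (2.2) for $c\ge\bar c$. ∎

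### A.2 Proof of Corollary 2.2

Take $\mathcal C=\{v\}$. If $\tau\le n$, then Lemma B.5(a) puts $\theta_{\tau-1}$ within $o(1)$ of the boundary of $K$. This contradicts (2.1), so the run stays in $K$.

By (2.2), the shell $\{c\le F-v\le2c\}$ carries mass at most $Cc^{2/m-1}$. For $\eta^{1-\delta}\le c\le1$, the set $\{F-v\ge c\}$ therefore carries mass at most $Cc^{2/m-1}$ if $m>2$, and at most $C(1+\log(1/c))$ if $m\le2$. If $S_{0,n}$ exceeds this mass, some iterate has $F-v<c$. Then $F(\theta_n)-v\le2c$ by (2.1). Solving for $c$ gives the result. ∎

### A.3 Proof of Theorem 2.3

(a) By Corollary 2.2, the run stays in $K$ with high probability. We also apply Theorem 2.1, conditionally on the past, to $O(\log n)$ terminal segments of the run. Its exponent $A$ is taken large enough for a union bound. The last $r$ steps are at most $\eta^{(r)}:=\eta^\star_nr/n$. Their mass, and the mass of their first half, are of order $(\eta^{(r)})^2n^{1+\alpha}$.

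Let $m>2$. The restriction on $\alpha$ means that $\beta\ge\alpha$, so we may take $r=\lceil n^{1+\alpha-\beta}\rceil\le n$. Then $\eta^{(r)}\asymp n^{-\beta}$, and the mass is of order $n^{\beta(1-2/m)}$. The argument of Section A.2 gives $F(\theta_n)-v\le Cn^{-\beta(1-\delta)}$.

Let $m\le2$. Fix $\beta''$ with $\max(\alpha,\beta')<\beta''<\beta$. Consider $r=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ while $\eta^{(r)}\ge n^{-\beta''}$, and put $c_r=(\eta^{(r)})^{1-\delta}$. We show inductively that $F-v\le2c_r$ at all times from $n-\lfloor r/2\rfloor$ on.

For $r=n$, the first half of the run has mass of order $n^{1-\alpha}\gg\log n$, so Section A.2 applies. For later $r$, the induction hypothesis gives $F-v\le8c_r$. The set $\{c_r\le F-v\le8c_r\}$ carries mass at most $Cc_r^{2/m-1}$. For small $\delta$, this is less than the mass of the first half of the segment, because
$$(\eta^{(r)})^{3-2/m+\delta}\,n^{1+\alpha}\ge n^{(\beta-\beta'')(3-2/m)-\beta''\delta}\to\infty .$$
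Hence some iterate in that half has $F-v<c_r$, and (2.1) completes the induction. The last $r$ gives $F(\theta_n)-v\le Cn^{-\beta''(1-\delta)}$. In both cases, a small $\delta$ proves (a).

(b) The last $n'=\lceil n^{3/4}\rceil$ steps form a `Linear-D2Z` schedule with peak of order $(n')^{-1/3}$. For every $\Delta>0$, the set $\{F\le v+2\Delta\}$ is a basin. For large $\Delta$, we have $F(\theta_{n-n'})\le v+\Delta$ with probability arbitrarily close to one. Apply (a) conditionally, with horizon $n'$ and $\alpha=1/3$. The resulting exponent in $n$ is $\frac34\cdot\frac43\cdot\frac m{3m-2}=\beta$. ∎

### A.4 Proof of Theorem 2.4

It suffices to treat runs that stay in a fixed closed ball $K$. Let $\mathcal C$ consist of the critical values on $K$ and the number $\max_KF+1$. Apply Theorem 2.1 to the steps in $(2^k,2^{k+3}]$, with $\eta=C2^{-k\alpha}$ and $A>1/\alpha$. By the Borel–Cantelli lemma, its conclusions hold for all large $k$.

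Put $\varepsilon_k=C2^{-k(1-\delta)\min(\alpha,1-\alpha)}$. By Remark 2.2, each of the time intervals $[2^k,2^{k+1}]$ and $[2^{k+2},2^{k+3}]$ contains an iterate whose loss is within $\varepsilon_k$ of $\mathcal C$.

The rises allowed by (2.1) are summable in $k$, so $F(\theta_t)$ converges. Its limit $v$ lies in $\mathcal C\cap F(K)$ and is therefore critical. For large $k$, the two iterates above have loss within $\varepsilon_k$ of $v$. Applying (2.1) on both sides gives $|F(\theta_t)-v|\le2\varepsilon_k$ for $2^{k+1}\le t\le2^{k+2}$. ∎

### A.5 Proof of Proposition 3.1

If $m=1$, the last non-zero step adds an independent normal variable with standard deviation of order $n^{-1-\alpha}=n^{-\beta}$. This suffices.

Let $m>1$. For a small $\epsilon>0$, set $s=n-\lfloor\epsilon n^{1+\alpha-\beta}\rfloor$ and
$$W_k=\sum_{i=s+1}^k\eta_i\zeta_i,\qquad\sigma^2=\operatorname{Var}W_n .$$
Then $\sigma\asymp\epsilon^{3/2}n^{-\beta/m}$, $\ S_{s,n}\sigma^{m-2}\asymp\epsilon^{(3m-2)/2}$ and $\eta_{s+1}=o(\sigma)$. Choose $\epsilon$ so that $S_{s,n}\,m(21\sigma)^{m-1}\le\sigma/100$.

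With probability at least $0.9$, the iterates from time $s$ on lie in a fixed compact set and $\max_k|W_k|\le10\sigma$. Suppose in addition that $|\theta_n|\le\sigma/100$. Backward induction in the identity
$$\theta_k=\theta_n+\sum_{i>k}\eta_ig_i+W_n-W_k$$
gives $|\theta_k|\le21\sigma$ for $s\le k\le n$. In this induction, the term $i=k+1$ is $o(\sigma)$, and the later terms total at most $\sigma/100$.

It follows that $|\theta_s-W_n|\le\sigma/50$. This has probability below $0.02$, because $W_n$ is normal and independent of $\theta_s$. So $|\theta_n|>\sigma/100$ with probability at least $1/2$. ∎

## B Auxiliary Section

### B.1 Tools from tame geometry

We use three published results. Part (a) is the Lipschitz stratification theorem of Mostowski [1985], in the vector-field form of Parusiński [1994]. Its uniform version for definable families is due to Nguyen and Valette [2016] and Halupczok and Yin [2018]. Part (b) is from Kurdyka and Parusiński [2006]. Part (c) is Whitney's extension theorem in the form of Glaeser [1958].

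**Lemma B.1.**

*(a) Let $X$ range over a definable family of compact subsets of $\mathbb R^N$. There are definable families of closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=X$ such that each stratum $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. Call a vector field tangent if its value at each point is tangent to the stratum through that point. If $X^{j-1}\subset W\subset X^j$, every Lipschitz tangent field $u$ on $W$ extends to a tangent field on $X^j$ with Lipschitz constant at most $C(\operatorname{Lip}u+\sup|u|)$. The constant $C$ depends only on the family.*

*(b) For every definable family there is $J$ such that each member is a union of at most $J$ pieces with the following property. Any two points $z,z'$ of a piece are joined within it by a piecewise $C^1$ path of length at most $J|z-z'|$.*

*(c) Let $W\subset\mathbb R^N$, and let $u:W\to\mathbb R^N$ satisfy $|u(z)-u(z')|\le L|z-z'|$ and $|\langle u(z),z'-z\rangle|\le L|z-z'|^2$ on $W$. Then there is $\varphi\in C^1(\mathbb R^N)$ with $\varphi=0$ and $\nabla\varphi=u$ on $W$, and with $\operatorname{Lip}\nabla\varphi\le C_NL$.*

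Fix a family as in (a), and split each stratum into pieces by (b). Let $P_z$ be the orthogonal projection onto the tangent space of the stratum through $z$, and let $P_z^\perp=I-P_z$. The constants in the next two lemmas depend only on the family.

**Lemma B.2.** *Let $z,z'\in X^j\setminus X^{j-1}$ and $0<\rho\le\min(1,\operatorname{dist}(z,X^{j-1}))$. Then*
$$\|P_z-P_{z'}\|\le C|z-z'|/\rho. \tag{B.1}$$
*If $z,z'$ lie in the same piece, then for a constant $q\ge1$,*
$$|P_z^\perp(z'-z)|\le q|z-z'|^2/\rho. \tag{B.2}$$
*If a Lipschitz field $u$ on $\mathbb R^N$ is tangent on $X^{j-1}$, then $z\mapsto P_z^\perp u(z)$ has Lipschitz constant at most $C(\operatorname{Lip}u+\sup|u|)$ on $X^j$.*

*Proof.* Let $f$ be a unit tangent vector at $z$. Extend the field that equals $0$ on $X^{j-1}$ and $\rho f$ at $z$. The extension is tangent at $z'$, so $\rho|P_{z'}^\perp f|\le C|z-z'|$. The two projections have equal rank, which gives (B.1). Integrating (B.1) along a path from Lemma B.1(b) gives (B.2).

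For the last claim, put $L=\operatorname{Lip}u+\sup|u|$. Subtract from $u$ a tangent extension of $u|_{X^{j-1}}$. The difference $\tilde u$ has the same normal part as $u$, is $CL$-Lipschitz on $X^j$, and vanishes on $X^{j-1}$. This settles all pairs with a point in $X^{j-1}$. For $z,z'$ in the stratum,
$$|P_z^\perp\tilde u(z)-P_{z'}^\perp\tilde u(z')|\le\|P_z-P_{z'}\|\,|\tilde u(z)|+|\tilde u(z)-\tilde u(z')|.$$
If $\operatorname{dist}(z,X^{j-1})\le1$, use (B.1) and $|\tilde u(z)|\le CL\operatorname{dist}(z,X^{j-1})$. Otherwise, use the same inequality for $u$ with $\rho=1$. ∎

### B.2 Functions with tangent gradients

Lemma B.1(a) produces tangent fields. To control SGD, we need tangent fields that are gradients.

**Lemma B.3.** *Let $z_0,\omega\in\mathbb R^N$ and $\rho\in(0,1]$. Suppose that either $\omega=0$, or else $z_0\in X^j$, $\operatorname{dist}(z_0,X^{j-1})\ge\rho$ and $\omega$ is a tangent vector at $z_0$ with $|\omega|\le1$. Then there is $\Psi\in C^1(\mathbb R^N)$ whose gradient is tangent on all of $X$, with $\operatorname{Lip}\nabla\Psi\le C_1/\rho$, $\Psi(z_0)=0$, $\nabla\Psi(z_0)=\omega$, and*
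$$\Psi(z)\ge\langle\omega,z-z_0\rangle+|z-z_0|^2/\rho\qquad\text{for }|z-z_0|\le\rho/4 .$$

*Proof.* Start with $\langle\omega,z-z_0\rangle+2|z-z_0|^2/\rho$, multiplied by a smooth cutoff that equals $1$ on $B(z_0,\rho/4)$ and $0$ outside $B(z_0,\rho/2)$. We correct this function one piece at a time, in order of increasing dimension. There are at most $T=(N+1)J$ corrections.

Suppose the current function $\Psi$ is supported in $B(z_0,C\rho)$, has $\operatorname{Lip}\nabla\Psi\le C/\rho$, and has gradient $\omega$ at $z_0$. Suppose also that its gradient is tangent on $X^{i-1}$ and on all earlier pieces. Let $\Sigma\subset X^i\setminus X^{i-1}$ be the next piece. Put $u=P^\perp\nabla\Psi$ on $X^i$.

By Lemma B.2, there is a constant $L$ with $\operatorname{Lip}u\le L/\rho$. We may also assume $|u(z)|\le L|z-z_0|/\rho$. If $\omega=0$, this follows from $\nabla\Psi(z_0)=0$. If $\omega\ne0$ and $i\ge j$, it follows from $u(z_0)=0$. If $\omega\ne0$ and $i<j$, then $u=0$ by the cutoff, and no correction is made.

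For $\iota\in(0,1/2]$, define
$$\Sigma'=\{z\in\Sigma:u(z)\ne0\},\qquad Z=\{z\in X^i:u(z)=0\}\cup\{z\in\mathbb R^N:\operatorname{dist}(z,\Sigma')\ge\iota|z-z_0|\}.$$
These sets are disjoint, and $z_0\in Z$. Consider the field that equals $u$ on $\Sigma'$ and $0$ on $Z$. We check the conditions of Lemma B.1(c).

For $z\in\Sigma'$ and $z'\in Z$, the two bounds on $u$ give $|u(z)|\le(L/\rho)(1+1/\iota)|z-z'|$. This implies both conditions for such pairs. For $z,z'\in\Sigma'$, join them by a short path $\pi$ in $\Sigma$. Since $u(\pi)$ is orthogonal to $\dot\pi$,
$$|\langle u(z),z'-z\rangle|=\Big|\int\langle u(z)-u(\pi),\dot\pi\rangle\Big|\le\frac{LJ^2}\rho|z-z'|^2 .$$
We obtain $\varphi$ with $\operatorname{Lip}\nabla\varphi\le CL/(\iota\rho)$.

The function $\varphi$ vanishes on $Z$. Any $z\notin Z$ lies within $\iota|z-z_0|$ of a point of $\Sigma'$, and Taylor expansion at that point gives
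$$|\varphi(z)|\le CL\iota\,|z-z_0|^2/\rho .$$
Choose $\iota$ with $CL\iota\le1/T$, and replace $\Psi$ by $\Psi-\varphi$.

The new gradient is tangent on $\Sigma$ and wherever on $X^i$ the old one was. The value and gradient at $z_0$ are unchanged, and the radius of the support at most doubles. All corrections together change $\Psi$ by at most $|z-z_0|^2/\rho$, which gives the lower bound. ∎

### B.3 Local Lyapunov functions

Replacing $\theta$ by $\theta/a$ and $F$ by $F(a\,\cdot)/a^2$ preserves the form of (1.1). Since $\delta$ is arbitrary, we may therefore assume $\operatorname{diam}K\le1/2$. Let $K'$ be a closed ball containing the unit neighbourhood of $K$. Let $G\ge1$ bound both $|F|$ and $\operatorname{Lip}F$ on $K'$.

For $\lambda>0$ and $c\in\mathbb R$, define the compact sets
$$X_\lambda=\Big\{(x,\ell,y):x\in K',\ |\ell|\le\lambda G,\ y\in\Big\{0,\frac{\lambda F(x)-\ell}{1+\lambda G}\Big\}\Big\}\subset\mathbb R^{d+2},$$
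$$Y_c=\Big\{(x,y):x\in K',\ y\in\Big\{0,\frac{F(x)-c}G\Big\}\Big\}\subset\mathbb R^{d+1}.$$
Stratify both families by Lemma B.1. From now on, $P_z$ and $q$ refer to $(X_\lambda)$.

The *lift* of $x\in K$ is $\hat x=(x,\lambda F(x),0)\in X_\lambda$. We call $\ell$ the height, and write $\mathbf e$ for the unit vector in that direction. A point $z\in X_\lambda$ is *flat* if $|P_z\mathbf e|\le\gamma$. We fix $\gamma\in(0,1)$ and enlarge $J$ so that, for every $\lambda$ and $r$:

$$\begin{gathered}\text{the heights of the flat points in any ball of radius }10r\\ \text{lie in at most }J\text{ intervals of total length at most }r/2.\end{gathered}\tag{B.3}$$

To see that this is possible, apply Lemma B.1(b) to the flat points of one stratum in the ball. Treat $\lambda$, $\gamma$ and the ball as parameters. Along a path in one of the resulting pieces, $|\dot\ell|=|\langle P_z\mathbf e,\dot z\rangle|\le\gamma|\dot z|$. So the heights on each piece lie in an interval of length $C\gamma r$, where $C$ does not depend on $\gamma$. It remains to take $\gamma$ small.

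Call $(\lambda,\rho,z_0)$ *admissible* if $\rho\in(0,1]$ and, for some $j$, the point $z_0=(x_0,\ell_0,y_0)\in X^j_\lambda$ is not flat and has $\operatorname{dist}(z_0,X_\lambda^{j-1})\ge\rho$. Let $w$ denote the $x$-component of $P_{z_0}\mathbf e$.

**Lemma B.4.** *There are constants $\kappa\in(0,1/8]$, $q'\ge\max(q,8/\kappa)$ and $C$ such that the following holds for all sufficiently small $\kappa'>0$. For every admissible triple with $|y_0|\le\kappa'\rho$, there is $V\in C^1(\mathbb R^d)$ with $\operatorname{Lip}\nabla V\le C/\rho$ such that, on*
$$\mathcal D=\{x\in K:|x-x_0|\le\kappa\rho,\ |\lambda F(x)-\ell_0|\le\kappa'\rho\},$$
*we have $|\nabla V|\le C$, $\ \langle\nabla V(x),g\rangle\ge\gamma^2/(2\lambda)$ for all $g\in\partial F(x)$, and*
$$\langle w,x-x_0\rangle+\frac{q'}\rho|x-x_0|^2-|y_0|\le V(x)\le C|\hat x-z_0| .$$

*Proof.* Each of our sets has the form $\{y=0\}\cup\{y=Q(\xi)\}$, where $Q$ is $1$-Lipschitz. Let $u$ be a Lipschitz tangent field on such a set. Suppose that $Q$ is differentiable at $\xi$ and $Q(\xi)\ne0$. Then $u(\xi,0)$ has zero last component, and $u(\xi,Q(\xi))$ is orthogonal to $(\nabla Q(\xi),-1)$. The two points are at distance $|Q(\xi)|$, so
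$$|\langle u(\xi,0),(\nabla Q(\xi),0)\rangle|\le2\operatorname{Lip}(u)\,|Q(\xi)|. \tag{B.4}$$

Apply Lemma B.3 to $X_\lambda$ at $z_0$ with $\omega=P_{z_0}\mathbf e$, obtaining $\Psi$. Use (B.4) with $u=\nabla\Psi$ and multiply by $1+\lambda G$. At points where $F$ is differentiable, this gives
$$\big|\lambda\langle\nabla_x\Psi(x,\ell_0,0),\nabla F(x)\rangle-\partial_\ell\Psi(x,\ell_0,0)\big|\le\frac{2C_1}\rho|\lambda F(x)-\ell_0|. \tag{B.5}$$
The case $\ell_0=\lambda F(x)$ follows by continuity in $\ell$.

Next, apply Lemma B.3 to $Y_{\ell_0/\lambda}$ at $(x_0,0)$, with $\omega=0$ and radius $1$. Let $\Phi$ be the restriction of the resulting function to $y=0$. Then $\Phi(x_0)=0$, $\nabla\Phi(x_0)=0$ and $\operatorname{Lip}\nabla\Phi\le C$. Moreover, $\Phi(x)\ge|x-x_0|^2$ for $|x-x_0|\le1/4$. By (B.4), for almost every $x\in K'$,
$$\lambda|\langle\nabla\Phi(x),\nabla F(x)\rangle|\le C|\lambda F(x)-\ell_0|. \tag{B.6}$$
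Here we used that $\nabla F=0$ almost everywhere on a level set. Taking limits and convex combinations extends (B.5) and (B.6) to every $g\in\partial F(x)$ with $x\in K$.

Put $\kappa=\min(1/8,\gamma^2/(8C_1))$ and $q'=\max(q,8/\kappa)$, and define
$$V(x)=\Psi(x,\ell_0,0)+\frac{q'}\rho\Phi(x).$$
Since $\partial_\ell\Psi(z_0)=|P_{z_0}\mathbf e|^2\ge\gamma^2$, we have on $\mathcal D$, for $\kappa'\le\kappa$,
$$\lambda\langle\nabla V,g\rangle\ge\gamma^2-2C_1\kappa-C(1+q')\kappa' .$$
This is at least $\gamma^2/2$ for small $\kappa'$. The remaining bounds follow directly from Lemma B.3. ∎

Finally, set $\nu=\eta^{1-\delta/4}$. Let $\mathcal P$ be a deterministic set of at most $1/\eta$ pairs $(\lambda,\rho)$ with $1/G\le\lambda\le1/\nu$. For each such $\lambda$ and each $j$, fix a $\lambda\nu$-net in $X_\lambda^j$ with at most $\eta^{-C}$ points. We call its elements *net points*.

**Lemma B.5.** *There are a power of two $\kappa'\in(0,1)$ and a constant $C$, depending only on $F$ and $K$, with the following property. In the setting of Theorem 2.1, for small $\eta$, both statements below hold with probability at least $1-\eta^A$.*

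*(a) For $s<t\le n\wedge\tau$, we have $|\theta_t-\theta_{t-1}|\le\nu/G$. If $S_{s,t}\le2$, we also have $|\sum_{k=s+1}^t\eta_k\zeta_k|\le\eta^{1/4}$.*

*(b) Let $(\lambda,\rho)\in\mathcal P$, and let $z_0$ be a net point such that $(\lambda,\rho,z_0)$ is admissible. Let $\lambda\nu\le\varepsilon\le\kappa'\rho$, and let $s\le t\le n$ with $t<\tau$. Suppose that $|\hat\theta_s-z_0|\le\varepsilon$ and that $|\lambda F(\theta_k)-\ell_0|\le\kappa'\rho$ for all $k\in[s,t]$. Then for these $k$, we have $|\theta_k-x_0|\le\rho$ and*
$$\langle w,\theta_k-x_0\rangle+\frac q\rho|\theta_k-x_0|^2+\frac{\gamma^2}{8\lambda}S_{s,k}\le C\varepsilon. \tag{B.7}$$

*Proof.* Let $H=\eta^{-\delta/16}$. Let $\tilde\zeta_k$ be $\zeta_k\mathbf 1\{|\zeta_k|\le H\}$ minus its conditional mean. Apply Assumption 2.2 with $p$ large. Outside an event of probability $\eta^A/2$, we have $|\zeta_k|\le H$ and $|\zeta_k-\tilde\zeta_k|\le\eta^2$ for all $k\le n\wedge\tau$. Part (a) then follows from the Azuma–Hoeffding inequality and a union bound.

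For (b), note that its hypotheses imply $|y_0|\le\kappa'\rho$ and $\rho\ge\lambda\nu$. Fix a triple with these properties, its function $V$ from Lemma B.4, and a time $s$. The martingale
$$\mathcal M_k=-\sum_{i=s+1}^k\eta_i\mathbf 1\{\theta_{i-1}\in\mathcal D\}\langle\nabla V(\theta_{i-1}),\tilde\zeta_i\rangle$$
has increments bounded by $CH\eta_i$. Hence $\exp(\mu\mathcal M_k-C\mu^2H^2\eta S_{s,k})$ is a supermartingale for every $\mu>0$. Take $\mu=\gamma^2/(8C\lambda H^2\eta)$. The maximal inequality gives
$$\mathbb P\Big(\exists k:\ \mathcal M_k\ge\lambda\nu+\frac{\gamma^2}{8\lambda}S_{s,k}\Big)\le e^{-\mu\lambda\nu}\le\exp(-\eta^{-\delta/8}/C).$$
The number of triples and times $s$ is polynomial in $1/\eta$, so we may exclude all these events.

Now expand $V$ along a step that starts in $\mathcal D$. The subgradient contributes at most $-\eta_i\gamma^2/(2\lambda)$. The truncation error contributes at most $C\eta_i\eta^2$. The second-order term is at most $C\eta_i^2(G+H)^2/\rho\le C\eta_i\eta^{\delta/8}/\lambda$. For small $\eta$, each of these two errors is at most $\eta_i\gamma^2/(8\lambda)$. So, as long as $\theta_s,\dots,\theta_k\in\mathcal D$,
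$$V(\theta_k)\le V(\theta_s)+\lambda\nu-\frac{\gamma^2}{8\lambda}S_{s,k}.$$

By the bounds on $V$, this gives (B.7), even with $q'$ in place of $q$. In turn,
$$|\theta_k-x_0|\le\rho/q'+\sqrt{C\varepsilon\rho/q'}\le\kappa\rho/2$$
if $\kappa'$ is small. The next step has length at most $\nu/G\le\lambda\nu\le\kappa\rho/2$. Therefore $\theta_{k+1}\in\mathcal D$ whenever $k<t$. Since $\theta_s\in\mathcal D$, induction on $k$ completes the proof. ∎
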